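# Large Bandit Games with Correlated Groups

Claude

*Autonomous unpublished manuscript*

Firms that work on related projects seldom see each other's results, but they do see who gives up. Salomon, Rosenberg and Vieille [1, 2] ask whether this creates an *encouragement effect*, that is, whether a player keeps experimenting at beliefs at which he would stop if alone. For two identical players with exponential bandits [3], their answer depends on the sign of the correlation. With several kinds of projects there is no single sign to consult, and news about one project reaches another through the reactions of third parties. The many-player theory (e.g. [4, 5, 6, 7]) deals with identical players who learn about one common state. The closest work, by Murto and Välimäki [5], describes the exit waves of the symmetric equilibrium.

We study any number of heterogeneous groups, with private payoffs and observed, irreversible exits. The groups' log-odds of having a good arm are jointly Gaussian, with an arbitrary mean and an arbitrary nonsingular covariance. Our results are asymptotic: groups are large, decisions are frequent, and aggregate uncertainty is small, although a group's pooled experience would resolve it. They cover *all* Nash equilibria.

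The answer depends on one condition. Regress the log-odds of each group on those of the others. If the coefficients are nonnegative and add up to at most one, then in the limit *no* equilibrium has an encouragement effect, and all equilibria have the *same* outcome. We compute this outcome, including the way the collapse of one group spreads to others. If the condition fails, then for a nonempty open set of prior means *all* equilibria have an encouragement effect. This can happen even when all players are symmetric and all arms are positively correlated.

Related conditions on a Gaussian prior appear in the single-agent attention problem of Liang, Mu and Syrgkanis [8]. Abbring and Yu [9] obtain exit waves from payoff complementarities rather than learning. Our proofs borrow three ideas. Information must flow slowly enough for those who supply it to be willing to move [4]. Few players can be pivotal [10]. Uniqueness can be proved by adding incentive constraints into a positive quadratic form, as in mean field games [11].

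## 1 The model

### 1.1 The setup

There are $d$ groups of $N$ players. Everyone discounts at rate $r>0$ and owns a safe arm, worth $s$, and a risky arm. A bad risky arm never pays. A good one produces a *success*, worth $\gamma$, after an exponential time with parameter $\lambda$. We assume $\gamma\lambda/(r+\lambda)>s>0$. The one-player cut-off belief is
$$p_*:=\frac{rs}{\lambda(\gamma-s)} .$$

An unobserved state $\omega\in\mathbf R^d$ is Gaussian, with mean $\mu$ and positive definite covariance $\Sigma$. We set $\Lambda:=\Sigma^{-1}$ and $c:=\Lambda\mathbf 1$. Given $\omega$, all arms are independent, and an arm in group $k$ is good with probability $\alpha(\omega_k)$, where
$$\frac{\alpha(\omega_k)}{1-\alpha(\omega_k)}=\frac{p_*}{1-p_*}\,e^{\lambda(T_0+\delta\omega_k)} .$$
Here $T_0>0$ is fixed, and $\delta>0$ is the scale of aggregate uncertainty.

Players may drop out, once and for all, at times $0,\Delta,2\Delta,\dots$ A player observes his own success and all past exits.

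### 1.2 Strategies

We call *date* $t$ the time $T_0+\delta t$. A successful player never drops out. A strategy of player $i$ thus reduces to a *plan*: a possibly randomized rule giving the date $\theta_i$ at which he drops out if still unsuccessful, as a function of earlier exits. Equilibrium means Nash equilibrium. Equilibria exist, since pure plans form a compact set in the product topology and payoffs are continuous.

#### 1.2.1 One-player benchmarks

A player of group $k$ who knew $\omega$ would drop out at date $\omega_k$, or at once if that date precedes time $0$. The *regret* of a player is his expected payoff shortfall relative to this benchmark, divided by $\delta^2\lambda rs\,e^{-rT_0}(1-\alpha(0))$. As $\delta\to0$, the regret from planning to exit at date $t$ in state $\omega$ tends to $\frac12(t-\omega_k)^2$ (see Section 3.1). A player who observes nobody therefore has limit regret $\frac12\Sigma_{kk}$.

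#### 1.2.2 Large games

A *sequence of equilibria* consists of one equilibrium in each of a sequence of games with
$$\delta\to0,\qquad N\delta^2\to\infty,\qquad \Delta/\delta\to0,$$
all other parameters being fixed. In particular, $\delta$ may vanish arbitrarily slowly relative to $1/N$ and $\Delta$.

Learning $\omega$ moves a player's belief in his own arm by an amount of order $\delta$, so we measure encouragement on that scale. Let $\mathcal E(t,\varepsilon)$ be the expected fraction of players who are active at date $t$ with a belief below $p_*-\varepsilon\delta$. The sequence has *no encouragement effect* if $\int_{-K}^K\mathcal E(t,\varepsilon)\,dt\to0$ for all $\varepsilon,K>0$. It *has an encouragement effect* if this integral has a positive lower limit for some $\varepsilon$ and $K$.

## 2 Results

Let $\nu_k$ be the empirical distribution of exit dates among the members of group $k$ who drop out. Our first result is a counterpart, for all equilibria and all correlations, of the late-exit property in [5].

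**Theorem 1 (any covariance)** *Every sequence of equilibria has a subsequence along which $(\omega,\nu_1,\dots,\nu_d)$ converges in law. The limit of $\nu_k$ is a point mass at a random date $\zeta_k\ge\omega_k$. The average regret in group $k$ converges to $\frac12\mathbf E(\zeta_k-\omega_k)^2$.*

We say that group $k$ *collapses* at date $\zeta_k$. The remaining results depend on whether
$$\Lambda_{kl}\le0\ \text{ for all }k\neq l,\qquad c_k\ge0\ \text{ for all }k. \tag{FF}$$
The coefficient of $\omega_l$ in $\mathbf E[\omega_k\mid\omega_{-k}]$ is $-\Lambda_{kl}/\Lambda_{kk}$, so this is the regression condition of the introduction. It says that $\omega$ is a Gaussian free field on a weighted graph with killing.

### 2.1 Negative informational shocks

Assume (FF). We first construct the limit outcome.

For a date $t$ and a set of groups $C\subseteq\{k:\omega_k\le t\}$, let $m(t,C)$ minimize $(m-\mu)^\top\Lambda(m-\mu)$ subject to
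$$m_k=\omega_k\quad(k\in C),\qquad m_k\ge t\quad(k\notin C).$$
This is the most likely state that agrees with $\omega$ on $C$ and in which no other group should have stopped yet. Set $b(t,C):=\Lambda(m(t,C)-\mu)$.

Let $B_1,\dots,B_d$ be standard Brownian motions, independent of each other and of $\omega$. Set
$$Y_k(u):=\omega_ku+B_k(u),\qquad H_k(t):=\sup_{u\ge0}\,\big(Y_k(u)-tu\big).$$
Given $\omega$, the variable $H_k(t)$ is infinite if $t\le\omega_k$, and exponential with parameter $2(t-\omega_k)$ otherwise.

Call $C$ *stable* at $t$ if $H_k(t)\ge b_k(t,C)$ for all $k\notin C$. By Lemma 4 below, $b_k$ increases with $t$ and with $C$. Hence there is a smallest stable set $C^*(t)$, and it increases with $t$. It is found by starting from $\emptyset$ and adding, one at a time, groups that violate the inequality. Define
$$\zeta_k^*:=\inf\{t:k\in C^*(t)\},\qquad \sigma_k:=\inf\{t:m_k(t,C^*(t))\le t\}.$$

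**Theorem 2 (condition (FF) holds)** *For every $\mu$ and every sequence of equilibria:*

1. *there is no encouragement effect;*
2. *the convergence in Theorem 1 holds along the whole sequence, with $\zeta=\zeta^*$;*
3. *the average regret in group $k$ converges to $\frac12\mathbf E(\sigma_k-\omega_k)^2$, which equals $\frac12\Sigma_{kk}$ if all groups have the same prior mean.*

The proof shows that $m(t,C^*(t))$ is the limit public posterior mean of $\omega$. Thus $\sigma_k$ is the date at which beliefs in group $k$ first reach $p_*$. They stay at $p_*$ until the group collapses, and nothing learned after $\sigma_k$ has any value in the limit. With equal prior means, players do no better on average than if they observed nobody.

Contagion works through $b$. Each collapse weakly raises the thresholds of the surviving groups, and may bring some of them down at the same date. The law of the first collapse is especially simple:
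$$\mathbf P\Big(\min_k\zeta^*_k>t\ \Big|\ \omega\Big)=\exp\Big(-2\sum_k b_k(t,\emptyset)\,(t-\omega_k)_+\Big).$$

### 2.2 Positive informational shocks

Condition (FF) can fail in two ways. If $\Lambda_{kj}>0$, a collapse of group $j$ is good news for group $k$, once the others have reacted to it. If $c_k<0$, the survival of the others may improve the prospects of group $k$ faster than time erodes them.

**Theorem 3 (condition (FF) fails)** *Assume that (FF) fails and that, for some $t_1$, all coordinates of $\Lambda(\mu-t_1\mathbf 1)$ are negative. Then every sequence of equilibria has an encouragement effect.*

The assumption on $\mu$ holds on a nonempty open set, which contains $-\Sigma\mathbf 1$. It holds for every $\mu$ when all $c_k$ are positive. Theorems 2 and 3 therefore give an exact criterion.

**Corollary** *The encouragement effect is absent for all prior means if and only if (FF) holds. If all $c_k$ are positive, then for each prior mean and each sequence of equilibria, it is present if and only if two groups have a negative partial correlation, that is, $\Lambda_{kl}>0$ for some $k\ne l$.*

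With two groups of equal variance, this is the sign rule of [1]. With more groups that rule fails. Place four groups on a circle, with equal means, unit variances, correlation $0.5$ between neighbors and $0.2$ between opposite groups. All players are symmetric and all arms are positively correlated. Yet $c_k=1/2.2$ and $\Lambda_{13}=\frac14\big(\frac1{2.2}-\frac2{0.8}+\frac1{0.2}\big)>0$, so every sequence of equilibria has an encouragement effect.

We make no claim of uniqueness when (FF) fails.

## 3 Proofs

### 3.1 The finite game

**Regret.** Given $\omega$, the payoff from planning to exit at time $T$ has derivative $rs\,e^{-rT}(1-\alpha(\omega_k))(e^{\lambda(T_0+\delta\omega_k-T)}-1)$. The regret from date $t$ is therefore
$$\ell(t)=\int_t^{\omega_k\vee(-T_0/\delta)}g(t')\,dt',\qquad g(t):=e^{-r\delta t}\,\frac{1-\alpha(\omega_k)}{1-\alpha(0)}\,\frac{e^{\lambda\delta(\omega_k-t)}-1}{\lambda\delta}.$$
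The function $\ell$ is nonnegative, decreases before $\omega_k$ and increases afterwards. Locally uniformly, $g\to\omega_k-t$ and $\ell\to\frac12(t-\omega_k)^2$. For bounded $t$, both are $O(e^{|\omega_k|})$ uniformly in small $\delta$. This bound justifies all limits of expectations over bounded dates below.

Fix any $t_0<\min_k\mu_k$. For small $\delta$, nobody exits before $t_0$. Indeed, at the first date at which an exit has positive probability, nothing has been learned from others. If this date were at most $t_0$, waiting one more period would be profitable, because $e^{r\delta t}\mathbf Eg(t)$ decreases in $t$ and tends to $\mu_k-t$.

Let $\mathbf P^i$ be the law of the state and the public history when player $i$, of group $k$, never exits. His plan minimizes $\mathbf E^i\ell(\theta_i)$. Let $S_i$ be the event that he succeeds by time $T_0/2$, and let $q:=\mathbf P(S_i\mid\omega)$. All moments of $1/q$ are bounded uniformly in $\delta$. For every function $X$ of the state and the public history,
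$$\mathbf E^i[X]=\mathbf E[X\,1_{S_i}/q].\tag{1}$$
The events $S_i$ are independent given $\omega$. So the average $\bar{\mathbf P}$ of the $\mathbf P^i$ over group $k$ has a density with respect to $\mathbf P$ that tends to $1$ in $L^2$.

**Steps.** List the decisions from date $t_0$ on one at a time, using a fixed order of players within each date. Step $n$ concerns player $i_n$ at date $t_n$. Let $\chi_n$ indicate that he exits at this step, and let $\mathcal H_n:=\sigma(\chi_1,\dots,\chi_n)$.

Let $w_n$ be the probability that his plan prescribes exit exactly at this step, along the observed history. Set $w_n=0$ if he has already left. The weights $w_n$ of one player add up to at most $1$.

Suppose $i_n$ is in group $k$. Write $\pi(\omega_k,t)$ for the probability of no success by date $t$, and set
$$A_n(\omega_k):=1-\sum_{n'<n,\ i_{n'}=i_n}w_{n'}\pi(\omega_k,t_{n'})\ \ge q,\qquad h_n(\omega_k):=\frac{w_n\pi(\omega_k,t_n)}{A_n(\omega_k)}.$$
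Given $\omega$, the probability of a public history is a product over players, and the factor of an active player $i_n$ is $A_n$. Thus, given $\omega$ and $\mathcal H_{n-1}$, private histories are independent and $i_n$ exits with probability $h_n$. If he is active, $S_{i_n}$ has probability $q/A_n$.

When $w_n>0$, let $\psi_n$ be the derivative of $\log\frac{h_n}{1-h_n}$ in $\omega_k$. By Bayes' rule,
$$\psi_n=\lambda\delta\,\big[\mathbf P(\text{good}\mid\text{exit at step }n,\ \omega)-\mathbf P(\text{good}\mid\text{active after step }n,\ \omega)\big].$$
The first probability is at most $\mathbf P(\text{good}\mid S_{i_n}^c,\omega)$, and the second is at least $\alpha(\omega_k)$. Both have log-odds with slope $\lambda\delta$ in $\omega_k$. Hence, uniformly over histories and bounded $\omega$,
$$|\psi_n|\asymp\delta,\qquad \psi_n'=O(\delta^2),\qquad h_n(1-h_n)\asymp w_n .$$

Define the *score* $y_n$ and the *information* $\iota_n$ of the step by
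$$y_n:=\psi_n(0)(\chi_n-h_n(0)),\qquad \iota_n:=\psi_n(0)^2h_n(0)(1-h_n(0))\asymp\delta^2w_n .$$
Both are zero if $w_n=0$, and $\iota_n$ is determined by the history before date $t_n$. For bounded $\omega$, the estimates above give
$$|y_n|\le\lambda\delta,\quad \mathbf E[y_n\mid\omega,\mathcal H_{n-1}]=\omega_k\iota_n(1+O(\delta)),\quad \mathrm{Var}[y_n\mid\omega,\mathcal H_{n-1}]=\iota_n(1+O(\delta)).\tag{2}$$
The derivative in $\omega_k$ of the log-likelihood of the step is
$$\psi_n(\omega_k)(\chi_n-h_n(\omega_k))=(1+O(\delta))\big(y_n-\mathbf E[y_n\mid\omega,\mathcal H_{n-1}]\big),\tag{3}$$
where the $O(\delta)$ term does not depend on $\chi_n$.

Let $\hat I_k(n)$ be the total information of the steps of group $k$ up to $n$. Let $n_k^L$ be the first step at which it reaches $L$, and $\hat\zeta_k^L$ the date of that step. Both are infinite if there is no such step.

**Lemma 1** *Under $\bar{\mathbf P}$, the probability that the player's plan prescribes exit before step $n_k^L$ is $O(L/(N\delta^2))$.*

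*Proof.* For player $i$, this probability is $\mathbf E^i\sum_{n<n^L_k,\,i_n=i}w_n$. Apply (1), bound $1_{S_i}$ by $1$, and sum over $i$. The weights of group $k$ before $n_k^L$ add up to $O(L/\delta^2)$. ∎

The next lemma says that most players are willing to stay, and that those who supply information are willing to leave.

**Lemma 2** *Fix $k$, $L>0$ and $K>t_0$.*

*(a) Let $n$ be a stopping step with $t_n$ uniformly bounded. Let $\varphi\in[0,1]$ be $\mathcal H_n$-measurable and vanish unless $n<n_k^L$. Then*
$$\liminf\ \mathbf E\Big[\varphi\,\Big(\ell(t_n)-\ell\big(\omega_k\vee(\hat\zeta_k^L\wedge K)\big)\Big)\Big]\ge0 .$$

*(b) Let $\theta$ be a stopping rule based on the public history, with $\hat\zeta^L_k\wedge K\le\theta\le K+\Delta/\delta$. Then*
$$\limsup\ \mathbf E\int_0^L\big(\ell(\hat\zeta_k^u\wedge K)-\ell(\theta)\big)\,du\le0 .$$

*Proof.* (a) Let $t'=t_n+\Delta/\delta$. Player $i$ could, with probability $\varphi$, replace $\theta_i$ by $\theta_i\wedge t'$. Hence $\mathbf E^i[\varphi(\ell(\theta_i\wedge t')-\ell(\theta_i))]\ge0$.

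Outside the event in Lemma 1, and when $\varphi>0$, we have $\theta_i\ge\hat\zeta^L_k\ge t_n$. Then $\theta_i\wedge t'=t_n+o(1)$ and $\ell(\theta_i)\ge\ell(\omega_k\vee(\hat\zeta_k^L\wedge K))$. On that event, the integrand is bounded above by $O(e^{|\omega_k|})$. Average over $i$, and replace $\bar{\mathbf P}$ by $\mathbf P$.

(b) All sums run over the steps of group $k$ with $n\le n_k^L$ and $t_n<K$. If $w_n>0$, exiting at $t_n$ is optimal for $i_n$ given the history before that date. In particular it is as good as continuing until $\theta$. Multiply by $\iota_nA_n(0)$, use (1), and sum:
$$\mathbf E\sum_n\iota_nA_n(0)\,\frac{1_{S_{i_n}}}{q}\int_{t_n}^\theta g(t)\,dt\le0.\tag{4}$$

Put $\xi_n:=\iota_nA_n(0)\big(1_{S_{i_n}}/q-1/A_n(\omega_k)\big)$. This variable is centered given $\omega$, $\mathcal H_{n-1}$ and the events $S_j$ for $j\neq i_n$. So terms belonging to different players are orthogonal given $\omega$. The $|\xi_n|$ of one player add up to $O(\delta^2/q)$, and those of all players to at most $(L+1)/q$. It follows that
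$$\mathbf E\Big(\sum_{n:\,t_n\le t}\xi_n\Big)^2=O(\delta^2)\quad\text{uniformly in }t.$$
By Fubini and Cauchy–Schwarz, replacing $1_{S_{i_n}}/q$ by $1/A_n(\omega_k)$ changes (4) by $O(\delta)$. Since $|\log(A_n(0)/A_n(\omega_k))|\le\lambda\delta|\omega_k|$, we get
$$\mathbf E\sum_n\iota_n\big(\ell(t_n)-\ell(\theta)\big)\le o(1).$$
This is the claim, because levels $u$ with $\hat\zeta^u_k\ge K$ contribute $o(1)$. ∎

### 3.2 The limit

Much information may be released in a vanishing amount of time, so we use a clock that advances with both. The *clock value* of step $n$ is
$$t_n-t_0+\sum_k\frac{\hat I_k(n)}{1+\hat I_k(n)} .$$
Let $n(a)$ be the last step with clock value at most $a$. It is a bounded stopping step. As functions of $a$, the date and the ratios $\hat I_k/(1+\hat I_k)$ at step $n(a)$ are nondecreasing, and $1$-Lipschitz up to $o(1)$. They are therefore tight, with continuous limits.

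Let $\hat Y_k(u)$ be the total score of the steps $n$ of group $k$ with $\hat I_k(n)\le u$. Lemma 2(a), with $n=0$, $\varphi=1$ and $K$ large, shows that $\hat\zeta_k^L$ is tight. So every level of information is reached with probability tending to one.

We use the martingale central limit theorem [12]. A sum of martingale differences, bounded by vanishing constants, is asymptotically normal if the sum of their conditional variances converges in probability to a constant. Indexed by accumulated conditional variance, the partial sums converge to Brownian motion. By (2), $\hat Y_k$ thus converges, given $\omega$, to a Brownian motion $Y_k$ with drift $\omega_k$.

Take a subsequence along which all these objects converge jointly. The limit consists of $\omega$, the paths $Y_k$, a date $t(a)$, and information levels $I_k(a)\in[0,\infty]$. Let $(\mathcal F_a)$ be the usual augmentation of the filtration generated by $t(a)$, $I(a)$ and the stopped paths $Y_k(\cdot\wedge I_k(a))$. Define
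$$a_k^L:=\inf\{a:I_k(a)>L\},\qquad a_k^\infty:=\lim_{L\to\infty}a_k^L,\qquad \zeta_k:=t(a_k^\infty),$$
$$C(a):=\{k:I_k(a)=\infty\},\qquad M(a):=\mathbf E[\omega\mid\mathcal F_a],\qquad x(a):=M(a)-t(a)\mathbf 1 .$$
For $k\notin C(a)$, let $Z_k(a):=Y_k(I_k(a))-t(a)I_k(a)$. We have $\hat\zeta_k^L\to t(a_k^L)$ for all but countably many $L$, and we pass to the limit only at such levels.

**Proposition** *The limit has the following properties, where $a$ is any finite stopping time.*

*(i) Given $\mathcal F_a$ and $\omega$, the processes $Y_k(I_k(a)+\cdot)-Y_k(I_k(a))$, $k\notin C(a)$, are independent Brownian motions with drifts $\omega_k$.*

*(ii) Given $\mathcal F_a$, the coordinates of $\omega$ in $C(a)$ are known, and the others have a nondegenerate Gaussian law. The martingale $M$ is continuous, and*
$$Z_k=\big(\Lambda(M-\mu)\big)_k+I_kx_k\qquad(k\notin C).\tag{5}$$

*(iii) Each $\zeta_k$ has finite moments of all orders, and the right-continuous process*
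$$V_k(a):=\tfrac12\,\mathbf E\big[(\omega_k-t(a))^2-\big((\zeta_k\vee t(a))-\omega_k\big)_+^2\ \big|\ \mathcal F_a\big]$$
*is nonnegative.*

*(iv) For all $L\in[0,\infty)$, we have $V_k(a_k^L)=0$ and $x_k(a_k^L)\le0$. In particular $\int V_k\,dI_k=0$ and $\omega_k\le\zeta_k$.*

The process $V_k$ is the gain from staying until the group collapses and then acting optimally. Equivalently,
$$V_k(a)=\mathbf E\Big[\int_a^\infty\tilde x_k\,dt\ \Big|\ \mathcal F_a\Big],\tag{6}$$
where $\tilde x_k=x_k$ before $a_k^\infty$ and $\tilde x_k=(x_k)_+$ afterwards. In integrals over clock values, $dt$ denotes the measure $dt(a)$.

*Proof.* (i) Let $a$ be deterministic. Fix a set of groups, and work on the event that their information at step $n(a)$ is at most some $L$. For compactly supported step functions $f_k$, sum the terms
$$f_k\big(\hat I_k(n)-\hat I_k(n(a))\big)\,\big(y_n-\mathbf E[y_n\mid\omega,\mathcal H_{n-1}]\big)$$
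over the later steps of these groups. Their conditional variances add up to $\sum_k\int f_k^2$ in the limit. The central limit theorem, applied given $\omega$ and $\mathcal H_{n(a)}$, yields (i). For stopping times, approximate from above by discrete ones.

(ii) Let $a$ be deterministic. If $k\in C(a)$, then $\omega_k=\lim_u Y_k(u)/u$ is known. Let $f$ be smooth with compact support. Let $\varphi$ be a bounded continuous function of the variables observed by clock value $a$, vanishing unless $I_k(a)\le L$.

In the finite game, integrate by parts in $\omega_k$ for each history up to step $n(a)$. By (2) and (3), on the support of $\varphi f$, the derivative of the log-likelihood is $\hat Y_k(\hat I_k)-\omega_k\hat I_k$, up to an error that vanishes in $L^2$. It is also bounded in $L^2$. In the limit,
$$\mathbf E\Big[\varphi\cdot\Big(\partial_kf(\omega)+f(\omega)\big(Y_k(I_k)-\omega_kI_k-(\Lambda(\omega-\mu))_k\big)\Big)\Big]=0.\tag{7}$$
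These are first-order equations, in the sense of distributions, for the conditional law of $(\omega_k)_{k\notin C(a)}$. They force its density to be proportional to
$$\exp\Big(-\tfrac12(\omega-\mu)^\top\Lambda(\omega-\mu)+\sum_{k\notin C(a)}\big(\omega_kY_k(I_k)-\tfrac12\omega_k^2I_k\big)\Big).$$
Its mean satisfies $(\Lambda(M-\mu))_k+I_kM_k=Y_k(I_k)$, which is (5).

Divide the $k$-th equation by $1+I_k$. The resulting system is invertible, and extends continuously to $I_k=\infty$, where it reads $M_k=\omega_k$. So $M$ is continuous. The conditional law is continuous in $a$ as well, which gives the extension to stopping times.

(iii) Pass to the limit in Lemma 2(a), with $n=n(a)$ and $\varphi\in[0,1]$ as above. Then let $L,K\to\infty$, by monotone convergence. With $a=0$ and $\varphi=1$, this gives $\zeta_k\in L^2$. In general it gives $V_k\ge0$ before $a_k^\infty$. Afterwards, $V_k=\frac12(\omega_k-t)_+^2\ge0$.

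Taking expectations of $V_k$ when the date first reaches $K$ gives
$$\mathbf P(\zeta_k>K+1,\ \omega_k\le K)\le\mathbf E(\omega_k-K)_+^2 .$$
Hence all moments of $\zeta_k$ are finite.

(iv) In Lemma 2(b), let $\theta$ be the first decision date after $K\wedge\max(\hat\zeta_k^{L'},\hat Y_k(L')/L')$, with $L'>L$. Pass to the limit, then let $L'\to\infty$, and then $K\to\infty$. We obtain $\int_0^L\mathbf EV_k(a_k^u)\,du\le0$. By (iii) and right-continuity, $V_k(a_k^u)=0$ for all $u$.

Next, stop the integral in (6) at date $t(a)+x_k(a)_+$ and use (iii) for the remainder. This gives $V_k\ge\frac12(x_k)_+^2$, so $x_k(a_k^L)\le0$. Letting $L\to\infty$ gives $\omega_k\le\zeta_k$. ∎

**Proof of Theorem 1.** Under $\bar{\mathbf P}$, let $\theta\in[t_0,\infty]$ be any joint subsequential limit of the player's planned exit date. By Lemma 1 and (iv), $\theta\ge\zeta_k\ge\omega_k$.

Each player could exit just after $\hat\zeta_k^L\wedge K$. So the upper limit of the average regret is at most $\frac12\mathbf E(\zeta_k-\omega_k)^2$. By Fatou's lemma, its lower limit is at least $\frac12\mathbf E(\theta-\omega_k)^2$. Hence $\theta=\zeta_k$, and the regret converges as stated.

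Until he exits, player $i$ faces the same history under $\mathbf P$ and $\mathbf P^i$. So for any $\varepsilon>0$ and large $L$, only a small expected fraction of the group exits before $\hat\zeta_k^L$, or is active and unsuccessful at $\hat\zeta_k^L+\varepsilon$. The fraction of bad arms tends to $1-\alpha(0)>0$. Thus $\nu_k$ concentrates at $\zeta_k$. ∎

For all but countably many $t>t_0$, there is a.s. a unique clock value $a(t)$ with date $t$.

**Lemma 3** *The subsequence has no encouragement effect if and only if, a.s.,*
$$x_k(a)\ge0\ \text{ for all }k\notin C(a)\text{ and }dt\text{-almost all }a.\tag{8}$$

*Proof.* Dates $t\le t_0$ contribute nothing, since $t_0<\min_k\mu_k$. Fix a date $t$ as above. Let $\hat M$ be the public posterior mean of $\omega$ at $t$ in the finite game, and let $M'$ be a joint subsequential limit of $\hat M$.

The proof of (7) applies at date $t$, and $\varphi$ may also depend on $\hat M$. The identity $\mathbf E[\varphi\cdot(\omega-\hat M)]=0$ passes to the limit too. So $M'$ and $M(a(t))$ are both the conditional mean of $\omega$ given $M'$ and the observed variables. They are therefore equal.

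The posterior on $\omega$ of an active, unsuccessful member of group $k$ is the public one reweighted by $\pi/A$, whose logarithm is $\lambda\delta$-Lipschitz. Given $\omega$, the odds that his arm is good are $\frac{p_*}{1-p_*}e^{\lambda\delta(\omega_k-t)}$. Uniformly over such players, his belief $p$ thus satisfies
$$(p-p_*)/\delta\ \to\ \lambda p_*(1-p_*)\,x_k(a(t)).$$
By Theorem 1, for almost every $t$ the fraction of such players tends to a positive constant times $1_{\{t<\zeta_k\}}$. Integrate over $t$, using dominated convergence in one direction and Fatou's lemma in the other. ∎

Call a clock value *regular* if $x_k\ge0$ and $I_kx_k=0$ for all $k\notin C$. At a regular value, (5) gives
$$Z_k=\big(\Lambda(M-\mu)\big)_k\quad\text{and}\quad x_kZ_k=0\qquad(k\notin C).\tag{9}$$

### 3.3 Proof of Theorem 2

Assume (FF). Consider a date $t$, a set $U$ of groups, and prescribed numbers $z_k$ for $k\notin U$. Complete the vector $z$ by minimizing $(z+t\mathbf 1-\mu)^\top\Lambda(z+t\mathbf 1-\mu)$ over $z_k\ge0$, $k\in U$. Put $\beta:=\Lambda(z+t\mathbf 1-\mu)$. The solution is characterized by
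$$z_k\ge0,\qquad\beta_k\ge0,\qquad z_k\beta_k=0\qquad(k\in U).\tag{10}$$
By strong convexity, it is Lipschitz in $t$, $\mu$ and the prescribed values. When $U$ is the complement of $C$ and $z_k=\omega_k-t$ on $C$, we get $z=m(t,C)-t\mathbf 1$ and $\beta=b(t,C)$.

We need a version of the usual comparison principle for obstacle problems.

**Lemma 4** *Take a second set of data with $t'\ge t$, $U'\subseteq U$, and $z_k'\le z_k$ for $k\notin U'$. Then $z'\le z$. Moreover $\beta'_k\ge\beta_k$ if $k\in U'$ or if $z_k'=z_k$.*

*Proof.* Let $v=z'-z$, so that $\Lambda v=\beta'-\beta-(t'-t)c$. If $v_k>0$, then $k\in U'$ and $\beta_k'=0\le\beta_k$, so $(\Lambda v)_k\le0$. Since the off-diagonal entries of $\Lambda$ are nonpositive, $v_+^\top\Lambda v_+\le v_+^\top\Lambda v\le0$. Thus $v\le0$.

If $v_k=0$, then $(\Lambda v)_k\ge0$, whence $\beta'_k\ge\beta_k$. If $k\in U'$ and $v_k<0$, then $z_k>0$ and $\beta_k=0\le\beta'_k$. ∎

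Fix any limit as in Section 3.2.

**Step 1: $dt$-almost every clock value is regular.** Fix $L\in(0,\infty)$. Define $z(a)$ and $\beta(a)$ from the date $t(a)$, the set $U(a):=\{k:a<a_k^0\}$, and the prescribed values
$$z_k(a)=0\quad(a_k^0\le a<a_k^L),\qquad z_k(a)=M_k(a_k^L)-t(a)\quad(a\ge a_k^L).$$
These processes are adapted and right-continuous. By (iv) and Lemma 4, $z$ is nonincreasing. Also, $\beta_k$ is nondecreasing on each of $[0,a_k^0)$ and $[a_k^0,a_k^L)$.

Set $P_k:=Z_k-\beta_k$. The key inequality is
$$\mathbf E\int_0^{a_k^L}P_k\,x_k\,dt\le0.\tag{11}$$
To prove it, work on $[0,a_k^L]$. By (5) and (6),
$$dZ_k=d\Xi+x_k\,dI_k-I_k\,dt,\qquad dV_k=dW-x_k\,dt .$$
Here $d\Xi=(\Lambda\,dM)_k+I_k\,dM_k$ defines a continuous martingale, and $W$ is a martingale. By (iii), the suprema of $|W|$ and $|P_k|$ and the total variation of $\beta_k$ have finite moments of all orders.

By right-continuity, $\{V_k>0\}$ differs from an open set by a countable set. On each component of this open set, $I_k$ is constant by (iv). There $Z_k$ has finite variation, so $\langle\Xi\rangle$ is constant. Hence $d\langle\Xi\rangle$ is carried by $\{V_k=0\}$, and $\int V_k(a-)\,d\Xi(a)=0$.

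On the other hand, the continuous part of the quadratic variation of a semimartingale gives no mass to any of its level sets. This follows from the occupation times formula [13, Section IV.7]. Apply it to $V_k$. The Kunita–Watanabe inequality then gives $[\Xi,V_k]=0$.

Since $V_k(a_k^L)=0$ and $V_k\,dI_k=0$, integrating $P_kV_k$ by parts gives
$$\mathbf E\int_0^{a_k^L}P_kx_k\,dt=\mathbf E\big[P_k(0)V_k(0)\big]-\mathbf E\int_{(0,a_k^L]}V_k\,(I_k\,dt+d\beta_k).$$
The first term is nonpositive, because either $a_k^0>0$ and $P_k(0)=-\beta_k(0)\le0$, or $V_k(0)=0$. The last integral is nonnegative, because $\beta_k$ can decrease only at $a_k^0$ and $a_k^L$, where $V_k$ vanishes. This proves (11).

We now add these inequalities over the groups. Let $v:=x-z$. For $a<a_k^L$, equation (5) gives $P_k=(\Lambda v)_k+I_kx_k$. We also have $P_kz_k=0$ and $I_kz_k=0$. Therefore
$$P_kx_k=v_k(\Lambda v)_k+I_kx_k^2\ \ge\ v_k(\Lambda v)_k .$$
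For $a\ge a_k^L$, we have
$$|v_k|\le\rho_L:=\max_l\sup_{a'\ge a_l^L}|M_l(a')-M_l(a_l^L)| .$$
As $\Lambda$ is positive definite, there are constants $\kappa,\kappa'>0$, independent of $L$, such that
$$\sum_{k:\,a<a_k^L}P_kx_k\ge\kappa|v|^2-\kappa'\rho_L^2 .$$
With (11), this yields
$$\kappa\,\mathbf E\int_0^{\max_ka_k^L}|v|^2\,dt\ \le\ \kappa'\,\mathbf E\big[\rho_L^2\,(\max_k\zeta_k-t_0)\big].$$
Each $M_l$ is continuous, and constant after $a_l^\infty$. So $\rho_L\to0$ as $L\to\infty$, and the right side tends to $0$ by dominated convergence.

Finally, $|v_k|\ge(x_k)_-$ before $a_k^0$, and $|v_k|=|x_k|$ on $[a_k^0,a_k^L)$. This completes Step 1. By Lemma 3, assertion 1 of the theorem follows.

**Step 2: for all $a$ and all $k\notin C(a)$,**
$$Z_k(a)\le b_k(t(a),C(a)).\tag{12}$$
Define $z$ and $\beta$ as in Step 1, now with $L=\infty$. The monotonicity properties still hold. We first show that $Z_k\le\beta_k$.

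Fix a deterministic $a$ and $\varepsilon\in(0,1)$. Consider the event that, for all $l\notin C(a)$ and $u\ge0$,
$$\omega_l>t(a)+1,\qquad Y_l(I_l(a)+u)-Y_l(I_l(a))\ge(t(a)+1)u-\varepsilon .$$
By (i) and (ii), it a.s. has positive probability given $\mathcal F_a$. On this event, choose a regular $a'$ with $t(a)<t(a')<t(a)+\varepsilon$. Since $\zeta_l\ge\omega_l$, we have $C(a')=C(a)$. Moreover,
$$Z_l(a')\ge Z_l(a)-\varepsilon(1+I_l(a))\qquad(l\notin C(a)).\tag{13}$$

Outside $U(a)$, the vector $x(a')$ is within $\varepsilon$ of the values prescribed for $z(a)$. For $l\in U(a)$, we have $x_l(a')\ge0$, $Z_l(a')\ge-\varepsilon$ and $x_l(a')Z_l(a')=0$. By (9), $x(a')$ therefore satisfies (10) for data within $O(\varepsilon)$ of those at $a$, with $\mu$ also perturbed by $O(\varepsilon)$.

It follows that $Z_k(a')=\beta_k(a)+O(\varepsilon)$, with a deterministic constant. By (13),
$$Z_k(a)\le\beta_k(a)+O(\varepsilon)(1+I_k(a)).$$
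This inequality is $\mathcal F_a$-measurable, so it holds a.s. Let $\varepsilon\to0$, take all rational $a$, and use right-continuity. We get $Z_k\le\beta_k$ on all of $[0,a_k^\infty)$.

In particular $\beta_k(a_k^0)\ge Z_k(a_k^0)=0$, so $\beta_k\ge0$ on $[0,a_k^\infty)$ by monotonicity. Thus $z(a)$ satisfies (10) with $U$ equal to the whole complement of $C(a)$. Hence $z=m(t,C)-t\mathbf 1$ and $\beta=b(t,C)$, which proves (12).

At a regular value other than the $a_k^0$, the vector $x$ satisfies the conditions that define $z$. Therefore, $dt$-almost everywhere,
$$M=m(t,C),\qquad Z_k=b_k(t,C)\quad(k\notin C).\tag{14}$$

**Step 3: $\zeta=\zeta^*$.** Construct $C^*$ from $\omega$ and the limit paths $Y_k$, which have the required law by (i). Since $H_k(t(a))\ge Z_k(a)$, (14) shows that $C(a(t))$ is stable for almost every $t$. It thus contains $C^*(t)$, and $\zeta_k\le\zeta_k^*$.

For the converse, we show that $k\in C^*(t)$ for all $t>\zeta_k$, by induction along the order of the clock values $a_k^\infty$. Suppose that $t>\zeta_k$ and $k\notin C^*(t)$. By the induction hypothesis, $C(a)\subseteq C^*(t)$ for all $a<a_k^\infty$. As $a$ ranges over these values, $I_k(a)$ ranges over $[0,\infty)$ and $t(a)\le\zeta_k$. By (12), Lemma 4 and stability,
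$$H_k(\zeta_k)\le\sup_{a<a_k^\infty}Z_k(a)\le b_k(t,C^*(t))\le H_k(t).$$
But $t>\omega_k$, so $H_k(t)$ is finite and attained at some $u>0$. This gives $H_k(\zeta_k)>H_k(t)$, a contradiction.

All subsequential limits of $(\omega,\nu_1,\dots,\nu_d)$ therefore have the same law, which proves assertion 2.

**Step 4: regret.** The function $t\mapsto m_k(t,C^*(t))-t$ is nonincreasing, and is nonnegative before $\zeta_k$. By (14), up to null sets,
$$\{\sigma_k<t<\zeta_k\}=\{x_k(a(t))=0,\ k\notin C(a(t))\}\in\mathcal F_{a(t)} .$$
Hence $\mathbf E\int_{\sigma_k}^{\zeta_k}(\omega_k-t)\,dt=0$, that is, $\mathbf E(\zeta_k-\omega_k)^2=\mathbf E(\sigma_k-\omega_k)^2$.

If all prior means equal $\mu_0$, then $C^*(t)=\emptyset$ and $m(t,\emptyset)=\mu$ for $t\le\mu_0$. So $\sigma_k=\mu_0$, and the limit regret is $\frac12\Sigma_{kk}$. ∎

### 3.4 Proof of Theorem 3

Choose $t_0<t_1$, and suppose the conclusion fails. By a diagonal argument, some subsequence has no encouragement effect. By Lemma 3, some limit satisfies (8).

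The integrand in (6) is then nonnegative. Since $V_k(a_k^0)=0$, we get $x_k=0$ $dt$-almost everywhere on $[a_k^0,a_k^\infty)$. So for almost every $t>t_0$, the clock value $a(t)$ is a.s. regular. We use only such dates, and index processes by the date. The assumption on $t_1$ is an open condition, so we may take $t_1$ to be one of them.

Let $E$ be the event that $C(t_1)=\emptyset$. It contains $\{\min_l\omega_l>t_1\}$, so it has positive probability. On $E$, at date $t_1$, (9) gives
$$x^\top\Lambda x=x^\top\Lambda(\mu-t_1\mathbf 1)\le0 .$$
Hence $x=0$, and all coordinates of $Z=-\Lambda(\mu-t_1\mathbf 1)$ are positive. In particular $I_l(t_1)>0$ for every $l$.

On $E$, at any later date $t$, regularity thus gives $x_l=0$ for all $l\notin C(t)$. By (9),
$$Z_l(t)=tc_l-(\Lambda\mu)_l+\sum_{l'\in C(t)}\Lambda_{ll'}(\omega_{l'}-t)\qquad(l\notin C(t)).\tag{15}$$

*Case 1: $c_k<0$ for some $k$.* Choose $t>t_1$ with $tc_k-(\Lambda\mu)_k<-1$. With positive probability, all $\omega_l$ exceed $t$, and $Y_k(u)-tu>-1$ for all $u$. Then $E$ holds, $C(t)=\emptyset$ and $Z_k(t)>-1$. This contradicts (15).

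*Case 2: $c\ge0$, and $\Lambda_{kj}>0$ for some $k\ne j$.* Fix $t>t_1$. On $E$, set
$$D_l(u):=Y_l(I_l(t_1)+u)-Y_l(I_l(t_1))-tu,\qquad \eta_l:=(t-t_1)\big(c_l+I_l(t_1)\big)>0 .$$
Subtracting (15) at $t_1$ from (15) at $t$ gives
$$D_l\big(I_l(t)-I_l(t_1)\big)=\eta_l+\sum_{l'\in C(t)}\Lambda_{ll'}(\omega_{l'}-t)\qquad(l\notin C(t)).\tag{16}$$
Consider the event on which $E$ holds and
$$\omega_l>t\ \ (l\ne j),\qquad \Lambda_{kj}(\omega_j-t)<-1-\eta_k,\qquad \inf_uD_k(u)>-1,\qquad\sup_uD_j(u)<\eta_j .$$
The first two requirements give $D_k$ a positive drift and $D_j$ a negative one. So the event has positive probability, by (i) and (ii).

On this event, $C(t)\subseteq\{j\}$. Equation (16) for $l=j$ excludes $C(t)=\emptyset$, and (16) for $l=k$ excludes $C(t)=\{j\}$. This is a contradiction. ∎
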